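\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Uncertainty relations for driven and entrained clocks: A phase-slip approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The thermodynamic uncertainty relation bounds the precision of a steady-state current by the entropy production. It fails under periodic driving, because a system can gain precision by locking to the drive. We determine how large this gain can be. Consider an overdamped Langevin system with periodic boundary conditions, time-independent nondegenerate noise, and a time-periodic force. We prove that the long-time precision per period $\mathcal{N}$ of any current with time-independent weights is at most $117(1+\Sigma+E)\exp(\sqrt{\Sigma E}/2)$. Here $\Sigma$ is the entropy production per period and $E$ measures the squared modulation of the force in units of the noise. A particle in a traveling potential attains this exponent asymptotically. At fixed $E$, the least cost of a high precision $\mathcal{N}$ is therefore $\Sigma\simeq4(\ln\mathcal{N})^{2}/E$, instead of $\Sigma=\mathcal{N}$. The same exponent bounds finite Markov jump processes when $E\le\Sigma$. Furthermore, we find the smallest timing error of a Langevin clock that is coupled linearly to a given piecewise smooth periodic signal at a fixed signal-to-noise ratio. As $\Sigma\to\infty$, this error decays as $\Sigma^{-1/4}$ for every continuous waveform, with a constant that we determine exactly. It is of order $\Sigma^{-1/3}$ for every waveform with a jump.
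\end{abstract}
\maketitle

\section{Introduction}

Precision in small systems has a thermodynamic price. In a steady state, this price is given by the thermodynamic uncertainty relation \cite{Barato2015,Gingrich2016}: the precision of a current grows at most linearly with the entropy production. Hasegawa and Van Vu \cite{HasegawaVu} recognized this relation as the Cram\'er--Rao inequality for a virtual perturbation introduced in Ref.~\cite{DechantSasa}. Motivated by circadian clocks, which must be both precise and responsive to daylight \cite{HasegawaArita,Fei2018}, they also bounded the ratio of phase sensitivity to phase variance by a Pearson divergence. They connected this divergence with the entropy production through simulations. Their work raises the question of how precise a clock can be when it has both resources, dissipation and an external signal.

The steady-state relation does not answer this question. Barato and Seifert \cite{Barato2016} showed that a periodically driven clock can be arbitrarily precise at an arbitrarily small cost. Several relations for driven systems have been derived since then. Some require a time-symmetric protocol or data from the reversed protocol, and are exponential in the entropy production \cite{Proesmans2017,Proesmans2019}. Others are perturbative in the drive \cite{Rotskoff2017}, or replace the entropy production by a different functional of the periodic state \cite{Barato2018,Koyuk2019a}. The relation of Koyuk and Seifert \cite{Koyuk2019b} and its refinements \cite{Koyuk2020,VanVu2026} retain the entropy production, but replace the mean current $j$ by a response such as $j-\Omega\partial_{\Omega}j$, where $\Omega$ is the driving frequency. This combination vanishes for a current locked to the drive, which is the regime in which an entrained clock works. The benefit of locking has been studied in specific oscillator models \cite{Viterbi1963,Monti2018,Ham2026}.

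In this paper, we derive uncertainty relations that remain effective in the locked regime. We treat overdamped Langevin systems on a torus with time-independent noise. The idea is to use a finite virtual perturbation that shifts the state of the system in time relative to the drive. A shift by a whole period is a phase slip. Its cost bounds the long-time precision of every current with time-independent weights (Theorem~\ref{thm:slip}). The exponent of this bound is half the geometric mean of the entropy production and the strength of the drive, and it is asymptotically attained (Theorem~\ref{thm:tight}). The same exponent bounds jump processes when the strength of the drive does not exceed the entropy production (Theorem~\ref{thm:jump}). A shift by a small fraction of a period bounds the error with which a clock tells the time within the period. For linear coupling to a piecewise smooth signal, we obtain the optimal error at large dissipation: exactly for continuous signals, and up to a constant factor for discontinuous ones (Theorem~\ref{thm:error}).

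\section{Model\label{sec:model}}

We measure time in units of the driving period and set $k_{B}=1$. The state $\bm{x}$ lies on an $N$-dimensional torus and obeys the It\^o equation
\begin{equation}
\dot{\bm{x}}=\bm{a}(\bm{x},t)+\nabla\cdot\bm{B}(\bm{x})+\sqrt{2}\,\bm{C}(\bm{x})\bm{\xi}(t),\label{eq:langevin}
\end{equation}
where $\bm{\xi}$ is standard white Gaussian noise and $\bm{B}\equiv\bm{C}\bm{C}^{\top}$ is smooth and positive definite. The force $\bm{a}$ is smooth in $\bm{x}$, piecewise smooth in $t$, and satisfies $\bm{a}(\bm{x},t+1)=\bm{a}(\bm{x},t)$. It need not be conservative, weak, or slow. By piecewise smooth we mean smooth up to the endpoints on each of finitely many subintervals of the period.

The Fokker--Planck equation is
\begin{equation}
\partial_{t}P=-\nabla\cdot(\bm{\nu}P),\qquad\bm{\nu}\equiv\bm{a}-\bm{B}\nabla\ln P.\label{eq:FP}
\end{equation}
By standard parabolic theory, it has a unique time-periodic probability density $P(\bm{x},t)$, which attracts all others exponentially fast. This density is positive, smooth in $\bm{x}$, and continuous and piecewise smooth in $t$. We always work in this periodic state. We write $\av{g}_{t}\equiv\int g(\bm{x},t)P(\bm{x},t)d\bm{x}$ and $\av{g}\equiv\int_{0}^{1}\av{g}_{t}dt$, and we use the norm $\|\bm{v}\|^{2}\equiv\bm{v}^{\top}\bm{B}^{-1}\bm{v}$. All variables are even under time reversal, so the entropy production per period is
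\begin{equation}
\Sigma\equiv\av{\|\bm{\nu}\|^{2}}.
\end{equation}

We quantify the drive by comparing it with a delayed copy of itself:
\begin{equation}
R(\psi)\equiv\av{\|\bm{a}(\bm{x},t)-\bm{a}(\bm{x},t-\psi)\|^{2}},\qquad E\equiv\int_{0}^{1}R(\psi)d\psi.\label{eq:E}
\end{equation}
We call $E$ the strength of the drive. The static part of the force cancels in Eq.~\eqref{eq:E}, so $E$ can be bounded from the amplitude of the modulation alone. For the additive signal considered in Ref.~\cite{HasegawaVu}, $\bm{a}=\bm{A}(\bm{x})+\theta\bm{u}(t)$ with constant $\bm{B}$ and zero-mean $\bm{u}$, we have
\begin{equation}
E=2\theta^{2}\int_{0}^{1}\|\bm{u}\|^{2}dt=4\ln(1+\mathbb{D}_{\mathrm{PE}}),\label{eq:Pearson}
\end{equation}
whatever $\bm{A}$ is. Here $\mathbb{D}_{\mathrm{PE}}$ is the Pearson divergence between the driven and undriven trajectories over one period from a common initial state. The second equality follows from the Girsanov formula.

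A current is an integral $\Theta_{T}\equiv\int_{0}^{T}\bm{\Lambda}(\bm{x})^{\top}\circ\dot{\bm{x}}dt$, where $\circ$ is the Stratonovich product and the weight $\bm{\Lambda}$ is smooth and independent of time. Its mean rate, diffusion coefficient, and precision per period are
\begin{equation}
j\equiv\lim_{T\to\infty}\frac{\mathbb{E}[\Theta_{T}]}{T},\qquad D\equiv\lim_{T\to\infty}\frac{\mathrm{Var}[\Theta_{T}]}{2T},\qquad\mathcal{N}\equiv\frac{j^{2}}{D}.
\end{equation}
We assume $j\ne0$. If $\Theta_{T}/j$ is used as a clock, its standard deviation reaches one period after about $\mathcal{N}/2$ periods. Without driving, the thermodynamic uncertainty relation reads $\mathcal{N}\le\Sigma$.

\section{Phase-slip inequality}

\subsection{Derivation of uncertainty relation\label{sec:slip}}

Let $\bar{\bm{a}}(\bm{x})\equiv\int_{0}^{1}\bm{a}(\bm{x},t)dt$, and define
\begin{equation}
S\equiv\frac{1}{2}\int_{0}^{1}\sqrt{\Sigma R(\psi)}\,d\psi,\qquad W\equiv\av{(\bm{a}-\bar{\bm{a}})^{\top}\bm{B}^{-1}\bm{\nu}}.
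\end{equation}
In an isothermal system, $W$ is the work done per period by the oscillating part of the force, in units of the thermal energy. The Cauchy--Schwarz inequality gives $S\le\sqrt{\Sigma E}/2$.

\begin{theorem}\label{thm:slip}
For every system and every current of Sec.~\ref{sec:model},
\begin{equation}
\mathcal{N}\le117\,(1+\Sigma+E)\,e^{S-|W|/2}\le117\,(1+\Sigma+E)\,e^{\sqrt{\Sigma E}/2}.\label{eq:main}
\end{equation}
\end{theorem}

For the additive signal of Eq.~\eqref{eq:Pearson}, the last exponent equals $\sqrt{\Sigma\ln(1+\mathbb{D}_{\mathrm{PE}})}$. The phase variance, the entropy production, and the Pearson divergence thus appear in a single inequality.

We derive Eq.~\eqref{eq:main} from an elementary information inequality (Appendix~\ref{app:info}). Let $\mathcal{P}$ and $\mathcal{Q}$ be probability laws, and suppose that an observable $O$ satisfies $\mathbb{E}_{\mathcal{P}}[O^{2}]\le\mathcal{V}$ and $\mathbb{E}_{\mathcal{Q}}[(O-\Delta)^{2}]\le\mathcal{V}$. Then
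\begin{equation}
\Delta^{2}\le12\,\mathcal{V}\exp\KL[\mathcal{Q}\|\mathcal{P}],\label{eq:test}
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. Unlike the Chapman--Robbins inequality, Eq.~\eqref{eq:test} requires a fluctuation bound under both laws. In return, its divergence is controlled by the mean entropy production.

\emph{Shifted dynamics.} Choose a starting time $t_{0}$ uniformly in $[0,1)$ and draw $\bm{x}_{0}$ from $P(\cdot,t_{0})$. Let $r\in[0,L]$ be the elapsed time, and let $\mathcal{P}$ be the joint law of $t_{0}$ and the trajectory $\bm{x}_{r}$ under Eq.~\eqref{eq:langevin}. Given a positive, continuous, $1$-periodic function $v$, define a shift $\psi(r)$ and a shifted time $s(r)$ by
\begin{equation}
\psi'=\pm v(\psi),\qquad\psi(0)=0,\qquad s(r)\equiv t_{0}+r+\psi(r).
\end{equation}
Let $\mathcal{Q}_{\pm}$ be the law obtained when the force $\bm{a}(\bm{x},t_{0}+r)$ is replaced by
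\begin{equation}
\bm{a}(\bm{x},s(r))+\psi'(r)\bm{\nu}(\bm{x},s(r)).\label{eq:virtual}
\end{equation}
The second term is the usual virtual perturbation along the local mean velocity \cite{DechantSasa,HasegawaVu,Koyuk2020}, here with a finite amplitude.

Acting on the density $P(\cdot,s)$, the force \eqref{eq:virtual} produces the probability current $(1+\psi')\bm{\nu}P$. By Eq.~\eqref{eq:FP}, the density of $\bm{x}_{r}$ given $t_{0}$ is therefore exactly $P(\cdot,s(r))$, whatever the sign of $1+\psi'$. Since $s(r)$ is uniform modulo $1$, every time-periodic function $g$ satisfies
\begin{equation}
\mathbb{E}_{\mathcal{Q}_{\pm}}[g(\bm{x}_{r},s(r))]=\av{g}.\label{eq:marginal}
\end{equation}
By the Girsanov formula, the divergence is one quarter of the mean integrated squared norm of the change in the force. Hence
\begin{equation}
\KL[\mathcal{Q}_{\pm}\|\mathcal{P}]=\frac{1}{4}\int_{0}^{L}\left[R(\psi)+2\psi'X(\psi)+\psi'^{2}\Sigma\right]dr,\label{eq:cost}
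\end{equation}
where $X(\psi)\equiv\av{[\bm{a}(\bm{x},t)-\bm{a}(\bm{x},t-\psi)]^{\top}\bm{B}^{-1}\bm{\nu}}$. The functions $R$ and $X$ are continuous and $1$-periodic, with $X^{2}\le\Sigma R$ and $\int_{0}^{1}Xd\psi=W$.

We stop when $\psi=\pm1$, that is, when the system has gained or lost one period. Then
\begin{equation}
L=\int_{0}^{1}\frac{d\psi}{v},\qquad L'\equiv\int_{0}^{L}\psi'^{2}dr=\int_{0}^{1}v\,d\psi.
\end{equation}
The middle term of Eq.~\eqref{eq:cost} contributes $\pm W/2$. Let $\mathcal{Q}$ be the cheaper of the two laws, so that
\begin{equation}
\KL[\mathcal{Q}\|\mathcal{P}]=\frac{1}{4}\int_{0}^{1}\left(\frac{R}{v}+\Sigma v\right)d\psi-\frac{|W|}{2}.\label{eq:slipcost}
\end{equation}

\emph{An observable that detects the slip.} There is a time-periodic function $f(\bm{x},t)$ such that $\bm{m}\equiv\bm{\Lambda}+\nabla f$ satisfies (Appendix~\ref{app:martingale})
\begin{equation}
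\partial_{t}f+\bm{a}\cdot\bm{m}+\nabla\cdot(\bm{B}\bm{m})=j,\qquad D=\av{\bm{m}^{\top}\bm{B}\bm{m}}.\label{eq:poisson}
\end{equation}
With $\Theta_{L}$ the current accumulated during the window, we set
\begin{equation}
O\equiv\Theta_{L}+f(\bm{x}_{L},t_{0}+L)-f(\bm{x}_{0},t_{0})-jL.
\end{equation}
Under $\mathcal{P}$, Eq.~\eqref{eq:poisson} and the It\^o formula give $O=\sqrt{2}\int_{0}^{L}\bm{m}^{\top}\bm{C}d\bm{w}$, where $\bm{w}$ is the driving Wiener process. Thus $\mathbb{E}_{\mathcal{P}}[O^{2}]=2DL$.

Under $\mathcal{Q}$, we apply the It\^o formula to $\Theta_{r}+f(\bm{x}_{r},s(r))$ instead. Its drift is
\begin{equation}
j+\psi'(\partial_{t}f+\bm{\nu}\cdot\bm{m})=j+\psi'(j-q),\qquad q\equiv\frac{\nabla\cdot(P\bm{B}\bm{m})}{P},\label{eq:q}
\end{equation}
with all functions evaluated at $(\bm{x}_{r},s(r))$. Because $s(L)=t_{0}+L\pm1$ and $f$ is periodic, this process has the same endpoint as before. Therefore
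\begin{equation}
O\mp j=\sqrt{2}\int_{0}^{L}\bm{m}^{\top}\bm{C}d\bm{w}-\int_{0}^{L}\psi'q\,dr.\label{eq:OQ}
\end{equation}
The first term has second moment $2DL$ by Eq.~\eqref{eq:marginal}. The second has second moment at most $2DL'$, because $Pq$ is a divergence (Appendix~\ref{app:martingale}). We can thus use Eq.~\eqref{eq:test} with $\Delta=\pm j$ and $\mathcal{V}=4D(L+L')$:
\begin{equation}
\mathcal{N}\le48(L+L')\exp\KL[\mathcal{Q}\|\mathcal{P}].\label{eq:pre}
\end{equation}

\emph{Speed of the slip.} For any $\lambda>0$, we have $L+L'\le[4/(e\lambda)]\exp[\lambda(L+L')/4]$. Inserting this and Eq.~\eqref{eq:slipcost} into Eq.~\eqref{eq:pre}, and choosing $v=\sqrt{(R+\lambda)/(\Sigma+\lambda)}$, we obtain
\begin{equation}
\mathcal{N}\le\frac{192}{e\lambda}\exp\left[\frac{1}{2}\int_{0}^{1}\sqrt{(R+\lambda)(\Sigma+\lambda)}\,d\psi-\frac{|W|}{2}\right].
\end{equation}
For $\lambda=1/(1+\Sigma+E)$,
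\begin{equation}
\int_{0}^{1}\sqrt{(R+\lambda)(\Sigma+\lambda)}\,d\psi\le2S+\sqrt{\lambda(E+\Sigma+\lambda)}\le2S+1.\label{eq:lambda}
\end{equation}
Since $192/\sqrt{e}<117$, Theorem~\ref{thm:slip} follows.

\subsection{Example: Particle in a traveling potential\label{sec:wave}}

The prefactor in Eq.~\eqref{eq:main} has not been optimized, but the exponent cannot be improved.

\begin{theorem}\label{thm:tight}
Let $\eta>0$. For all $\Sigma,E>0$ whose product exceeds a constant depending only on $\eta$, there is a one-dimensional system with these values of $\Sigma$ and $E$ that has a current with
\begin{equation}
\mathcal{N}\ge\Sigma\exp\left[(1-\eta)\sqrt{\Sigma E}/2\right].
\end{equation}
\end{theorem}

Let $U$ be a smooth $1$-periodic function that increases strictly from its minimum $U(0)=0$ to its maximum $1$ and then decreases strictly. On the unit circle, take
\begin{equation}
B=b,\qquad a(x,t)=1-bKU'(x-t),\qquad\Lambda=1,\label{eq:wave}
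\end{equation}
with constants $b,K>0$. The particle is pushed at unit speed and is held by a well of depth $K$ that travels at the same speed. We have $P\propto e^{-KU(x-t)}$ and $\nu=1$, so $\Sigma=1/b$, $j=1$, and $W=0$. Equation~\eqref{eq:poisson} is solved by $m=e^{KU(x-t)}/\int_{0}^{1}e^{KU}dy$. This gives the Lifson--Jackson formula \cite{Lifson1962},
\begin{equation}
\mathcal{N}=\Sigma\int_{0}^{1}e^{KU}dy\int_{0}^{1}e^{-KU}dy.\label{eq:LJ}
\end{equation}

The quantities $\mathcal{N}/\Sigma$ and $\Sigma R(\psi)$ do not depend on $b$. As $K\to\infty$, the density concentrates at $x=t$, so $\Sigma R(\psi)/K^{2}\to U'(\psi)^{2}$ uniformly. Using Laplace's method and $\int_{0}^{1}|U'|dy=2$, we find
\begin{equation}
\frac{\ln(\mathcal{N}/\Sigma)}{K}\to1,\qquad\frac{S}{K}\to1,\qquad\frac{\Sigma E}{K^{2}}\to\int_{0}^{1}U'^{2}dy.
\end{equation}
The exponent $S$ is therefore attained for every such $U$. For a smoothed triangular potential, $\int_{0}^{1}U'^{2}dy$ is arbitrarily close to $4$. The product $\Sigma E$ is continuous in $K$ and takes every sufficiently large value, and $b$ then fixes $\Sigma$. This proves Theorem~\ref{thm:tight}.

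Let $\mathcal{N}_{*}(\Sigma,E)$ be the supremum of the precision over all systems and currents of Sec.~\ref{sec:model} with given $\Sigma$ and $E$. Theorems~\ref{thm:slip} and \ref{thm:tight} imply
\begin{equation}
\ln\mathcal{N}_{*}(\Sigma,E)=\frac{1+o(1)}{2}\sqrt{\Sigma E}\label{eq:optimal}
\end{equation}
whenever $\Sigma E\to\infty$ with $|\ln\Sigma|=o(\sqrt{\Sigma E})$. At fixed $E>0$, the least entropy production for a large precision $\mathcal{N}$ is $[4+o(1)](\ln\mathcal{N})^{2}/E$. At any fixed $\Sigma>0$, arbitrary precision is possible, in agreement with Ref.~\cite{Barato2016}, and the least strength of the drive is $[4+o(1)](\ln\mathcal{N})^{2}/\Sigma$.

\subsection{Markov jump processes}

Consider a jump process on a finite connected graph. The rates $w_{ik}(t)$ from $i$ to $k$ are piecewise smooth, $1$-periodic, and bounded away from zero in both directions of every edge. Let $P_{i}(t)$ be the periodic distribution. A current increases by a constant $\Lambda_{ik}=-\Lambda_{ki}$ at each jump $i\to k$. We define
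\begin{align}
\Sigma & \equiv\int_{0}^{1}dt\sum_{i,k}P_{i}w_{ik}\ln\frac{P_{i}w_{ik}}{P_{k}w_{ki}},\\
R(\psi) & \equiv4\int_{0}^{1}dt\sum_{i,k}P_{i}(t)\left[w_{ik}(t)\ln\frac{w_{ik}(t)}{w_{ik}(t-\psi)}-w_{ik}(t)+w_{ik}(t-\psi)\right],
\end{align}
with sums over directed edges, and $E\equiv\int_{0}^{1}Rd\psi$. As in Eq.~\eqref{eq:E}, $R$ is four times the divergence rate between the dynamics and its delayed copy.

\begin{theorem}\label{thm:jump}
For every current of such a process,
\begin{equation}
\mathcal{N}\le240\,(1+\Sigma+E)\,e^{\sqrt{\Sigma E}/2}\qquad\text{if }E\le\Sigma.
\end{equation}
Without this restriction, $\mathcal{N}\le144\,e^{(\Sigma+E)/4}$.
\end{theorem}

The proof is in Appendix~\ref{app:jump}. The restriction arises because we keep the speed of the slip at most $1$, so that the perturbed rates stay positive.

\section{Timing-error inequality}

\subsection{Derivation of uncertainty relation}

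Between slips, the quality of an entrained clock is the accuracy with which its state indicates the time within the period. Fix a piecewise smooth vector signal $\bm{u}(t)$ with least period $1$. A clock for $\bm{u}$ is a system of Sec.~\ref{sec:model}, of any dimension, with
\begin{equation}
\bm{a}(\bm{x},t)=\bm{A}(\bm{x})+\bm{H}(\bm{x})\bm{u}(t),\qquad\bm{H}^{\top}\bm{B}^{-1}\bm{H}\le\bm{I},\label{eq:clock}
\end{equation}
together with a measurable readout $\hat{t}(\bm{x})\in\mathbb{R}/\mathbb{Z}$. The matrix inequality fixes the signal-to-noise ratio: a clock may amplify the signal only if the noise in the same channel is amplified as well. The timing error $\delta$ is defined by
\begin{equation}
\delta^{2}\equiv\av{|\hat{t}(\bm{x})-t|^{2}},
\end{equation}
where the distance is taken on the circle. Let $\delta_{*}(\Sigma)$ be the infimum of $\delta$ over all clocks whose entropy production is at most $\Sigma$.

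For continuous $\bm{u}$, we introduce the constant
\begin{equation}
\mathcal{G}\equiv\sup_{z}\frac{\left(\int_{0}^{1}z|\dot{\bm{u}}|dt\right)^{2}}{\left(\int_{0}^{1}z^{2}dt\right)^{2}\int_{0}^{1}z^{-2}dt},\label{eq:G}
\end{equation}
where $z(t)$ ranges over positive functions that are bounded above and away from zero. The choice $z=1$ and the Cauchy--Schwarz inequality show that $(\int_{0}^{1}|\dot{\bm{u}}|dt)^{2}\le\mathcal{G}\le\int_{0}^{1}|\dot{\bm{u}}|^{2}dt$.

\begin{theorem}\label{thm:error}
Let $\bm{u}$ be piecewise smooth with least period $1$.

(a) If $\bm{u}$ is continuous, every clock of the form \eqref{eq:clock} satisfies
\begin{equation}
\frac{1}{\delta^{2}}\le\sqrt{\Sigma\mathcal{G}}+4\pi^{2}+\frac{1}{2}\int_{0}^{1}|\dot{\bm{u}}|^{2}dt.\label{eq:error}
\end{equation}
The leading term is exact: $\Sigma\,\delta_{*}(\Sigma)^{4}\to1/\mathcal{G}$ as $\Sigma\to\infty$.

(b) If $\bm{u}$ has a jump, there are constants $c,C>0$, depending on $\bm{u}$, such that $c\Sigma^{-1/3}\le\delta_{*}(\Sigma)\le C\Sigma^{-1/3}$ for all sufficiently large $\Sigma$.
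\end{theorem}

We prove the lower bounds on the error here. The clocks that attain them are constructed in Appendix~\ref{app:clock}.

Let $\bm{u}$ be continuous and set $g\equiv\partial_{t}\ln P$. We consider the temporal Fisher information $F(t)\equiv\av{g^{2}}_{t}$. For time-independent forces, $F$ is known to decrease \cite{ItoDechant} and to be bounded in terms of the entropy production \cite{Nishiyama2025}. A signal replenishes it. Let $y(t)^{2}\equiv\av{\nabla g^{\top}\bm{B}\nabla g}_{t}$ with $y\ge0$, and let $\sigma(t)\equiv\av{\|\bm{\nu}\|^{2}}_{t}$. Equation~\eqref{eq:FP} and an integration by parts give
\begin{equation}
F=\av{\bm{\nu}\cdot\nabla g}_{t}\le\sqrt{\sigma}\,y.\label{eq:F1}
\end{equation}
Let $\mathcal{L}\equiv\bm{a}\cdot\nabla+\nabla\cdot\bm{B}\nabla$ be the generator. Differentiating Eq.~\eqref{eq:FP} yields $\partial_{t}^{2}P=\mathcal{L}^{\dagger}(gP)-\nabla\cdot(P\bm{H}\dot{\bm{u}})$. With Eq.~\eqref{eq:clock}, this gives
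\begin{equation}
\dot{F}=\av{2g\mathcal{L}g-\mathcal{L}(g^{2})}_{t}+2\av{(\bm{H}\dot{\bm{u}})\cdot\nabla g}_{t}\le-2y^{2}+2|\dot{\bm{u}}|y.\label{eq:F2}
\end{equation}

Since $F$ is continuous and periodic, Eq.~\eqref{eq:F2} implies $\int_{0}^{1}y^{2}dt\le\int_{0}^{1}y|\dot{\bm{u}}|dt$. Suppose that the minimum $F_{\min}$ of $F$ is positive. Then $y$ is continuous and positive, and we may take $z=y$ in Eq.~\eqref{eq:G}. Using Eq.~\eqref{eq:F1}, we obtain
\begin{equation}
\frac{1}{\mathcal{G}}\le\int_{0}^{1}\frac{dt}{y^{2}}\le\frac{\Sigma}{F_{\min}^{2}}.
\end{equation}
Thus $F_{\min}\le\sqrt{\Sigma\mathcal{G}}$ in all cases. Equation~\eqref{eq:F2} also gives $\dot{F}\le|\dot{\bm{u}}|^{2}/2$, so $F(t)\le F_{\min}+\frac{1}{2}\int_{0}^{1}|\dot{\bm{u}}|^{2}dt$. Equation~\eqref{eq:error} now follows from the van Trees inequality on the circle (Appendix~\ref{app:info}),
\begin{equation}
\frac{1}{\delta^{2}}\le\int_{0}^{1}F\,dt+4\pi^{2}.\label{eq:vanTrees}
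\end{equation}

When $\bm{u}$ has a jump, we use a finite shift. Piecewise smoothness gives a constant $c_{u}$ with
\begin{equation}
R(\psi)\le\int_{0}^{1}|\bm{u}(t)-\bm{u}(t-\psi)|^{2}dt\le c_{u}|\psi|.
\end{equation}
Take any clock with entropy production at most $\Sigma$. Run the dynamics $\mathcal{Q}_{+}$ of Sec.~\ref{sec:slip} at the constant speed $v=\sqrt{c_{u}\psi_{0}/\Sigma}$ until the shift equals $\psi_{0}$. Keeping only $t_{0}$ and the final state cannot increase the divergence. Equation~\eqref{eq:cost} and $X^{2}\le\Sigma R$ therefore give
\begin{equation}
\int_{0}^{1}\KL[P(\cdot,t+\psi_{0})\|P(\cdot,t)]dt\le\sqrt{c_{u}\Sigma}\,\psi_{0}^{3/2}.\label{eq:finite}
\end{equation}
The right-hand side equals $1/2$ for $\psi_{0}=(4c_{u}\Sigma)^{-1/3}$. When $\Sigma$ is large enough that $\psi_{0}\le1/2$, the two-point inequality of Appendix~\ref{app:info} yields $\delta^{2}\ge\psi_{0}^{2}/8$. This is the lower bound in (b).

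\subsection{Example: Entrained phase oscillator}

For the rotating signal $\bm{u}=u_{0}(\cos2\pi t,\sin2\pi t)^{\top}$, the speed $|\dot{\bm{u}}|$ is constant and $\mathcal{G}=(2\pi u_{0})^{2}$. Consider the classical phase-locked loop \cite{Viterbi1963},
\begin{equation}
\dot{x}=1+\sqrt{b}\,u_{0}\sin2\pi(t-x)+\sqrt{2b}\,\xi(t),\qquad\hat{t}=x.
\end{equation}
It has the form \eqref{eq:clock} with $\bm{H}=\sqrt{b}\,(-\sin2\pi x,\cos2\pi x)$, and it is a special case of Eq.~\eqref{eq:wave}. Thus $\Sigma=1/b$ and $P\propto\exp[(u_{0}\sqrt{\Sigma}/2\pi)\cos2\pi(x-t)]$. As $\Sigma\to\infty$, we find $\delta^{-2}\simeq2\pi u_{0}\sqrt{\Sigma}=\sqrt{\Sigma\mathcal{G}}$. By Eq.~\eqref{eq:error}, no clock of any dimension does better to leading order.

For a general continuous waveform, the readout of the clock in Appendix~\ref{app:clock} is again a phase oscillator. Its diffusivity is proportional to $z^{2}$, and its phase response curve approximates a multiple of $z\dot{\bm{u}}/|\dot{\bm{u}}|$. The best profile $z(t)$ is the positive root of
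\begin{equation}
z^{3}\left(2z-|\dot{\bm{u}}|\right)=c,\label{eq:quartic}
\end{equation}
where $c>0$ is fixed by $\int_{0}^{1}z^{2}dt=\int_{0}^{1}z|\dot{\bm{u}}|dt$. Such a $c$ exists by continuity. To verify optimality, note that the ratio in Eq.~\eqref{eq:G} is invariant under rescaling of $z$ and equals $1/\int_{0}^{1}z^{-2}dt$ under this normalization. The root of Eq.~\eqref{eq:quartic} minimizes $z^{-2}+(2/c)(z^{2}-z|\dot{\bm{u}}|)$ at each $t$, so it minimizes $\int_{0}^{1}z^{-2}dt$ among normalized profiles.

For a signal with a jump, such as an abrupt dawn, the readout oscillator of our clock responds to the signal only within a window of width proportional to $\Sigma^{-1/3}$ around the expected jump.

\section{Conclusion}

We have derived uncertainty relations for periodically driven systems by shifting their state in time relative to the drive. For overdamped Langevin systems, the logarithm of the best precision is asymptotically $\sqrt{\Sigma E}/2$ in the regime of Eq.~\eqref{eq:optimal}. Dissipation and driving can replace each other, but their product must grow as the square of the logarithm of the precision. The timing error within a period improves much more slowly: as $\Sigma^{-1/4}$ for continuous signals and as $\Sigma^{-1/3}$ for signals with jumps.

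Our proofs for Langevin systems assume periodic boundary conditions, time-independent noise, and time-independent current weights. They do not cover inertia or a modulated temperature. The optimal prefactor in Theorem~\ref{thm:slip}, the optimal exponent for jump processes with $E>\Sigma$, and the constant in Theorem~\ref{thm:error}(b) are not determined here.

\appendix

\section{Information inequalities\label{app:info}}

The three inequalities below are versions of standard results in statistics \cite{VanTrees,Tsybakov}. We prove them in the forms that we use.

\emph{Proof of Eq.~\eqref{eq:test}.} Let $\epsilon\equiv4\mathcal{V}/\Delta^{2}$; we may assume $\epsilon<1$. By the Chebyshev inequality, the event $\{|O|\ge|\Delta|/2\}$ has probability at most $\epsilon$ under $\mathcal{P}$ and at least $1-\epsilon$ under $\mathcal{Q}$. Recording only whether this event occurs cannot increase the divergence, and a binary entropy is at most $\ln2$. Hence
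\begin{equation}
\KL[\mathcal{Q}\|\mathcal{P}]\ge(1-\epsilon)\ln\frac{1}{\epsilon}-\ln2\ge\ln\frac{1}{\epsilon}-\frac{1}{e}-\ln2.
\end{equation}
Since $2e^{1/e}<3$, Eq.~\eqref{eq:test} follows.

\emph{Proof of Eq.~\eqref{eq:vanTrees}.} For each $\bm{x}$, the integral of $\partial_{t}[P\sin2\pi(\hat{t}-t)]$ over a period vanishes. Therefore
\begin{equation}
1-2\pi^{2}\delta^{2}\le\av{\cos2\pi(\hat{t}-t)}=\frac{\av{g\sin2\pi(\hat{t}-t)}}{2\pi}\le\delta\sqrt{\av{g^{2}}}.
\end{equation}
If $4\pi^{2}\delta^{2}\le1$, squaring gives $\delta^{2}\av{g^{2}}\ge1-4\pi^{2}\delta^{2}$. Otherwise Eq.~\eqref{eq:vanTrees} is trivial.

\emph{Two-point inequality.} Suppose that $\psi_{0}\le1/2$ and that the left-hand side of Eq.~\eqref{eq:finite} is at most $1/2$. By the Pinsker and Jensen inequalities, the total variation distance between $P(\cdot,t)$ and $P(\cdot,t+\psi_{0})$ is at most $1/2$ on average over $t$. Every readout satisfies $|\hat{t}-t|^{2}+|\hat{t}-t-\psi_{0}|^{2}\ge\psi_{0}^{2}/2$. Thus
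\begin{equation}
2\delta^{2}\ge\frac{\psi_{0}^{2}}{2}\int_{0}^{1}dt\int d\bm{x}\,\min\{P(\bm{x},t),P(\bm{x},t+\psi_{0})\}\ge\frac{\psi_{0}^{2}}{4}.
\end{equation}

\section{Martingale representation of currents\label{app:martingale}}

In It\^o form, $d\Theta=\rho\,dt+\sqrt{2}\bm{\Lambda}^{\top}\bm{C}d\bm{w}$ with $\rho\equiv\bm{a}\cdot\bm{\Lambda}+\nabla\cdot(\bm{B}\bm{\Lambda})$, so $j=\av{\rho}$. Define
\begin{equation}
f(\bm{x},t)\equiv\int_{t}^{\infty}\left\{\mathbb{E}[\rho(\bm{x}_{s},s)\mid\bm{x}_{t}=\bm{x}]-\av{\rho}_{s}\right\}ds-\int_{0}^{t}\left(\av{\rho}_{s}-j\right)ds.
\end{equation}
The first integral converges by exponential relaxation. The function $f$ is time-periodic, smooth in $\bm{x}$, and solves $(\partial_{t}+\mathcal{L})f=j-\rho$, where $\mathcal{L}=\bm{a}\cdot\nabla+\nabla\cdot\bm{B}\nabla$. This is the first relation in Eq.~\eqref{eq:poisson}. Consequently, $\Theta_{T}-jT$ differs from $\sqrt{2}\int_{0}^{T}\bm{m}^{\top}\bm{C}d\bm{w}$ by a bounded term, which proves the second relation. If $D=0$, then $\bm{m}=0$ and $\partial_{t}f=j$, so periodicity forces $j=0$. Hence $D>0$ in our setting.

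Next we bound $Y\equiv\int_{0}^{L}\psi'q\,dr$ under $\mathcal{Q}$. The estimate is a time-dependent form of the Kipnis--Varadhan bound \cite{KipnisVaradhan}. For fixed $t_{0}$, let $h(\bm{x},r)$ be the expectation of $\int_{r}^{L}\psi'q\,dr'$ given $\bm{x}_{r}=\bm{x}$. The It\^o formula gives $Y=h(\bm{x}_{0},0)+\sqrt{2}\int_{0}^{L}\nabla h^{\top}\bm{C}d\bm{w}$, and hence
\begin{equation}
\mathbb{E}_{\mathcal{Q}}[Y^{2}]\ge2\,\mathbb{E}_{\mathcal{Q}}\int_{0}^{L}\nabla h^{\top}\bm{B}\nabla h\,dr.\label{eq:KV1}
\end{equation}
On the other hand, expand the square and use the Markov property. Since $\bm{x}_{r}$ has density $P(\cdot,s(r))$, we may then integrate by parts using the definition of $q$ in Eq.~\eqref{eq:q}:
\begin{equation}
\mathbb{E}_{\mathcal{Q}}[Y^{2}]=2\,\mathbb{E}_{\mathcal{Q}}\int_{0}^{L}\psi'qh\,dr=-2\,\mathbb{E}_{\mathcal{Q}}\int_{0}^{L}\psi'\bm{m}^{\top}\bm{B}\nabla h\,dr.\label{eq:KV2}
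\end{equation}
By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:marginal} and \eqref{eq:KV1}, the right-hand side is at most $\sqrt{2DL'\,\mathbb{E}_{\mathcal{Q}}[Y^{2}]}$. Therefore $\mathbb{E}_{\mathcal{Q}}[Y^{2}]\le2DL'$.

\section{Phase slips in jump processes\label{app:jump}}

Let $\mathcal{A}_{ik}\equiv P_{i}w_{ik}+P_{k}w_{ki}$ be the traffic on an edge, and let $\alpha_{ik}\equiv(P_{i}w_{ik}-P_{k}w_{ki})/\mathcal{A}_{ik}\in(-1,1)$. Writing $\sum_{e}$ for a sum over undirected edges, we have $\Sigma=2\int_{0}^{1}\sum_{e}\mathcal{A}\,\alpha\operatorname{artanh}\alpha\,dt$. As in Appendix~\ref{app:martingale}, there is a periodic $f_{i}(t)$ such that $m_{ik}\equiv\Lambda_{ik}+f_{k}-f_{i}$ satisfies
\begin{equation}
\dot{f}_{i}+\sum_{k}w_{ik}m_{ik}=j,\qquad2D=\int_{0}^{1}\sum_{e}\mathcal{A}m^{2}dt.
\end{equation}

Take a constant speed $0<v\le1$, so that $\psi'=\pm v$ and $L=1/v$. Define $\mathcal{Q}_{\pm}$ by the positive rates $w_{ik}(1+\psi'\alpha_{ik})$, evaluated at $s(r)$. The infinitesimal version of this perturbation is standard; see, e.g., Ref.~\cite{Nishiyama2025}. It multiplies every net flow by $1+\psi'$, so the distribution at elapsed time $r$ is again $P(s(r))$. The traffic becomes $\mathcal{A}(1+\psi'\alpha^{2})$, which lies between $\mathcal{A}(1-\alpha^{2})$ and $2\mathcal{A}$.

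The divergence rate of $\mathcal{Q}_{\pm}$ from $\mathcal{P}$, averaged over $t_{0}$, is
\begin{equation}
\frac{R(\psi)}{4}+\int_{0}^{1}dt\sum_{i,k}P_{i}w_{ik}\left[(1+\psi'\alpha_{ik})\ln(1+\psi'\alpha_{ik})-\psi'\alpha_{ik}+\psi'\alpha_{ik}\ln\frac{w_{ik}(t)}{w_{ik}(t-\psi)}\right].
\end{equation}
We integrate over the slip and average over the two signs. The last two terms cancel. For the first term in brackets we use
\begin{equation}
\sum_{\pm}(1\pm v\alpha)\ln(1\pm v\alpha)=\sum_{n\ge1}\frac{(v\alpha)^{2n}}{n(2n-1)}\le v^{2}\alpha\operatorname{artanh}\alpha.
\end{equation}
Thus one of the two laws, denoted by $\mathcal{Q}$, satisfies $\KL[\mathcal{Q}\|\mathcal{P}]\le(E/v+\Sigma v)/4$.

Define $O$ as in Sec.~\ref{sec:slip}; again $\mathbb{E}_{\mathcal{P}}[O^{2}]=2DL$. Under $\mathcal{Q}$, the drift in Eq.~\eqref{eq:q} is $j+\psi'(j-q_{i})$ with
\begin{equation}
P_{i}q_{i}=\frac{1}{2}\sum_{k}\mathcal{A}_{ik}(1-\alpha_{ik}^{2})m_{ik}.
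\end{equation}
Hence $O\mp j$ is a martingale with second moment at most $4DL$, minus $Y=\int_{0}^{L}\psi'q\,dr$. With an average over $t_{0}$ understood, Eqs.~\eqref{eq:KV1} and \eqref{eq:KV2} become
\begin{align}
\mathbb{E}_{\mathcal{Q}}[Y^{2}] & \ge\int_{0}^{L}\sum_{e}\mathcal{A}(1-\alpha^{2})(h_{i}-h_{k})^{2}dr,\\
\mathbb{E}_{\mathcal{Q}}[Y^{2}] & =\psi'\int_{0}^{L}\sum_{e}\mathcal{A}(1-\alpha^{2})m_{ik}(h_{i}-h_{k})dr.
\end{align}
The Cauchy--Schwarz inequality gives $\mathbb{E}_{\mathcal{Q}}[Y^{2}]\le2DL$. Equation~\eqref{eq:test} therefore applies with $\mathcal{V}=12DL$, and
\begin{equation}
\mathcal{N}\le\frac{144}{v}\exp\left[\frac{1}{4}\left(\frac{E}{v}+\Sigma v\right)\right].
\end{equation}
The choice $v=1$ proves the second claim of Theorem~\ref{thm:jump}. If $E\le\Sigma$, take $v=\sqrt{(E+\lambda)/(\Sigma+\lambda)}\le1$ with $\lambda=1/(1+\Sigma+E)$. Then $1/v\le1+\Sigma+E$, and the exponent is at most $(\sqrt{\Sigma E}+1)/2$, as in Eq.~\eqref{eq:lambda}. Since $144\sqrt{e}<240$, the first claim follows.

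\section{Construction of optimal clocks\label{app:clock}}

We prove the upper bounds on $\delta_{*}$ in Theorem~\ref{thm:error}. An oscillator with the optimal response curve might also lock at a wrong phase. To prevent this, we add inexpensive auxiliary oscillators that steer it whenever its error is large.

Below, $\varepsilon\to0$ is a noise parameter, and $c,C$ are positive constants independent of $\varepsilon$. The symbol $O(\varepsilon^{\infty})$ denotes a quantity smaller than every power of $\varepsilon$. Probabilities refer to the periodic state and are averaged over a period. Points of $\mathbb{R}/\mathbb{Z}$ are represented in $[-1/2,1/2]$.

\subsection{Definition of the clock}

Since $\bm{u}$ has least period $1$, there are positive integers $n_{1},\dots,n_{p}$ with greatest common divisor $1$ for which $\hat{\bm{u}}_{i}\equiv\int_{0}^{1}\bm{u}e^{-2\pi\mathrm{i}n_{i}t}dt\ne0$. Choose integers $l_{i}$ with $\sum_{i}l_{i}n_{i}=1$. Let $\bm{e}_{i}(\chi)\equiv-\mathrm{Im}(\hat{\bm{u}}_{i}e^{2\pi\mathrm{i}\chi})/|\hat{\bm{u}}_{i}|$, so that $|\bm{e}_{i}|\le1$. Fix $\kappa>0$ with $p\kappa^{2}\le1/2$. The clock consists of $p+1$ phases in $\mathbb{R}/\mathbb{Z}$, driven by independent Wiener processes:
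\begin{align}
d\chi_{i} & =[n_{i}+\varepsilon\bm{e}_{i}(\chi_{i})\cdot\bm{u}(t)]dt+\sqrt{2}\,(\varepsilon/\kappa)dw_{i},\\
d\phi & =[1+\bm{Z}(\phi)\cdot\bm{u}(t)-c_{0}-\gamma h(\phi-\chi)]dt+\sqrt{2b(\phi)}\,dw_{0}.
\end{align}
Here $\chi\equiv\sum_{i}l_{i}\chi_{i}$, and the readout is $\hat{t}=\phi$. The function $h$ is smooth, odd, and $1$-periodic. It vanishes on $[0,\eta]$, is positive on $(\eta,1/2)$, and has $h'(1/2)<0$. The constants $\eta<1/6$ and $\gamma$ are fixed below. The constraint in Eq.~\eqref{eq:clock} holds if $|\bm{Z}|^{2}\le(1-p\kappa^{2})b$.

Let $\psi\equiv\phi-t$ be the error of the readout, and set
\begin{equation}
\mu(t,\psi)\equiv\bm{Z}(t+\psi)\cdot\bm{u}(t)-c_{0},\qquad\bar{\mu}(\psi)\equiv\int_{0}^{1}\mu\,dt,\qquad\bar{b}\equiv\int_{0}^{1}b\,d\phi.
\end{equation}

\emph{Case (a): continuous signal.} Choose smooth periodic functions $z>0$ and $\bm{Z}_{0}$ with $|\bm{Z}_{0}|^{2}\le(1-p\kappa^{2})z^{2}$ and $k\equiv\int_{0}^{1}\bm{Z}_{0}\cdot\dot{\bm{u}}\,dt>0$. Take
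\begin{equation}
\bm{Z}=\varepsilon\bm{Z}_{0},\qquad b=\varepsilon^{2}z^{2},\qquad c_{0}=\int_{0}^{1}\bm{Z}\cdot\bm{u}\,dt.
\end{equation}
Then $\bar{\mu}(0)=0$ and $\bar{\mu}'(0)=-\varepsilon k$. We fix $\eta$ so small that
\begin{equation}
-\psi\bar{\mu}(\psi)\ge(1-\kappa)\varepsilon k\psi^{2}\qquad(|\psi|\le3\eta).\label{eq:restoreA}
\end{equation}

\emph{Case (b): signal with a jump.} Place the jump at $t=0$, and let $\bm{e}$ be the unit vector along $\bm{u}(0^{+})-\bm{u}(0^{-})$. Let $\zeta\ge0$ be smooth and supported in $[-1,1]$, with unit integral. Define $\ell$ by $\varepsilon=\varrho\ell^{3/2}$, where the constant $\varrho\in(0,1]$ is fixed below. Take
\begin{equation}
\bm{Z}=\varepsilon\ell^{-1/2}\zeta(\phi/\ell)\bm{e},\qquad b=\varepsilon^{2}+2|\bm{Z}|^{2},\qquad c_{0}=\tfrac{1}{2}\varepsilon\ell^{1/2}\bm{e}\cdot[\bm{u}(0^{+})+\bm{u}(0^{-})].
\end{equation}
Then $\bar{\mu}(\psi)=\varepsilon\ell^{1/2}\int\zeta(y)\,\bm{e}\cdot\bm{u}(\ell y-\psi)dy-c_{0}$, so $|\bar{\mu}|\le C\varepsilon\ell^{1/2}$. For a small $\eta$ that depends only on $\bm{u}$,
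\begin{equation}
-\bar{\mu}(\psi)\operatorname{sgn}\psi\ge c\varepsilon\ell^{1/2}\qquad(\ell<|\psi|\le3\eta).\label{eq:restoreB}
\end{equation}

In both cases, $\mu^{2}\le Cb$ and $c\varepsilon^{2}\le b\le C\varepsilon^{4/3}$.

\subsection{Locking}

\begin{lemma}\label{lem:lock}
Let $h$ be smooth, odd, and $1$-periodic, with $h=0$ on $[0,\eta_{1}]$ for some $\eta_{1}\ge0$, $h>0$ on $(\eta_{1},1/2)$, and $h_{0}\equiv-h'(1/2)>0$. Let $\Delta$ be an It\^o process on $\mathbb{R}/\mathbb{Z}$ whose distribution is $1$-periodic in time, with
\[
d\Delta=[-\gamma h(\Delta)+r]dt+\sqrt{2b}\,dw.
\]
Assume that the adapted processes $r$ and $b$ satisfy $0<b_{-}\le b\le b_{+}$ and $r^{2}\le\gamma bh_{0}/2$. For each $\eta_{2}\in(\eta_{1},1/2)$, there are $c,C>0$, depending only on $h$ and $\eta_{2}$, such that $b_{+}\le c\gamma$ implies
\[
\Pr(|\Delta|\ge\eta_{2})\le C(b_{+}/b_{-})e^{-c\gamma/b_{+}}.
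\]
\end{lemma}

\emph{Proof.} Let $\Psi(\Delta)\equiv\int_{0}^{\Delta}h\,dy$, $\lambda\equiv\gamma/(4b_{+})$, and $V\equiv e^{\lambda\Psi}$. Since $rh\le\gamma h^{2}/2+r^{2}/(2\gamma)$, the drift of $V(\Delta)$ is
\begin{equation}
\lambda V\left[-\gamma h^{2}+rh+bh'+\lambda bh^{2}\right]\le\lambda V\left[-\frac{\gamma h^{2}}{4}+b\left(h'+\frac{h_{0}}{4}\right)\right].
\end{equation}
Fix $\eta_{3}\in(\eta_{1},\eta_{2})$. In a neighborhood of $\Delta=1/2$, the last bracket is at most $-b_{-}h_{0}/4$. On the rest of $\{|\Delta|\ge\eta_{3}\}$, $h^{2}$ is bounded below, so the bracket is at most $-b_{-}$ when $b_{+}/\gamma$ is small. On $\{|\Delta|<\eta_{3}\}$ it is at most $Cb_{+}$. The mean drift over a period is zero, and $\Psi$ increases with $|\Delta|$. Hence
\[
cb_{-}e^{\lambda\Psi(\eta_{2})}\Pr(|\Delta|\ge\eta_{2})\le Cb_{+}e^{\lambda\Psi(\eta_{3})},
\]
which proves the lemma. \hfill$\square$

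We first apply the lemma to the auxiliary oscillators. The error $\psi_{i}\equiv\chi_{i}-n_{i}t$ has drift $\mu_{i}(t,\psi_{i})=\varepsilon\bm{e}_{i}(n_{i}t+\psi_{i})\cdot\bm{u}(t)$, whose time average is $\bar{\mu}_{i}=-\varepsilon|\hat{\bm{u}}_{i}|\sin2\pi\psi_{i}$. The function $\Gamma_{i}(t,\cdot)\equiv\int_{0}^{t}[\mu_{i}(t',\cdot)-\bar{\mu}_{i}]dt'$ is periodic in $t$, and it is $O(\varepsilon)$ together with its spatial derivatives. By the It\^o formula, $\Delta=\psi_{i}-\Gamma_{i}(t,\psi_{i})$ has drift $-\varepsilon|\hat{\bm{u}}_{i}|\sin2\pi\Delta+O(\varepsilon^{2})$ and diffusivity $(\varepsilon/\kappa)^{2}[1+O(\varepsilon)]$. The lemma with $\eta_{1}=0$ shows that $|\psi_{i}|$ exceeds any fixed positive number with probability $O(\varepsilon^{\infty})$. The same holds for $\chi-t=\sum_{i}l_{i}\psi_{i}$.

Next take $\Delta=\phi-\chi$. Here $r=\mu+O(\varepsilon)$, and the diffusivity is $b+(\varepsilon/\kappa)^{2}\sum_{i}l_{i}^{2}$. The lemma applies once $\gamma$ is a sufficiently large constant. We conclude that the event
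\begin{equation}
\mathcal{K}\equiv\{|\chi-t|\le\eta/2,\ |\phi-\chi|\le2\eta\}
\end{equation}
has probability $1-O(\varepsilon^{\infty})$. On $\mathcal{K}$ we have $|\psi|\le3\eta$. If $h(\phi-\chi)\ne0$ on $\mathcal{K}$, then $|\psi|\ge\eta/2$ and $h(\phi-\chi)$ has the sign of $\psi$.

\subsection{Timing error}

We use the perturbed test function method of averaging theory \cite{PavliotisStuart}. Define the time-periodic functions
\begin{equation}
\Gamma(t,\psi)\equiv\int_{0}^{t}[\mu(t',\psi)-\bar{\mu}(\psi)]dt',\qquad\beta(t,\psi)\equiv\int_{0}^{t}[b(t'+\psi)-\bar{b}]dt'.
\end{equation}
For a smooth periodic $V(\psi)$, let $V_{1}\equiv-\Gamma V'-\beta V''$, where a prime on a function denotes $\partial_{\psi}$. The drift of $V+V_{1}$ is
\begin{equation}
\bar{\mu}V'+\bar{b}V''+\mu V_{1}'+bV_{1}''-\gamma h(\phi-\chi)(V'+V_{1}'),
\end{equation}
and its mean over a period is zero.

We specify $V$ below for $|\psi|\le3\eta$ and extend it smoothly. In both cases $V'$ has the sign of $\psi$ there, and $|V_{1}'|\le|V'|$ for $\eta/2\le|\psi|\le3\eta$ and small $\varepsilon$. The last term of the drift is then nonpositive on $\mathcal{K}$. Outside $\mathcal{K}$, every term is bounded by a power of $1/\varepsilon$. Therefore
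\begin{equation}
\av{-\bar{\mu}V'\,1_{\mathcal{K}}}\le\av{(\bar{b}V''+\mu V_{1}'+bV_{1}'')1_{\mathcal{K}}}+O(\varepsilon^{\infty}).\label{eq:lyap}
\end{equation}

In case (a), take $V=\psi^{2}$. Then $V_{1}'=O(\varepsilon)$, $bV_{1}''=O(\varepsilon^{3})$, and
\begin{equation}
\mu V_{1}'=-2\mu(t,0)\Gamma(t,0)+O(\varepsilon^{2}|\psi|)+O(\varepsilon^{3}).
\end{equation}
Because $\bar{\mu}(0)=0$, the first term equals $-\partial_{t}[\Gamma(t,0)^{2}]$ and integrates to zero over a period. Equations~\eqref{eq:restoreA} and \eqref{eq:lyap} give $2(1-\kappa)\varepsilon k\delta^{2}\le2\bar{b}+C\varepsilon^{2}\delta+C\varepsilon^{3}$. It follows that
\begin{equation}
\delta^{2}\le[1+o(1)]\frac{\varepsilon}{(1-\kappa)k}\int_{0}^{1}z^{2}dt.\label{eq:deltaA}
\end{equation}

In case (b), take $V=\omega^{3}$ with $\omega\equiv\sqrt{\psi^{2}+\ell^{2}}$. Equation~\eqref{eq:restoreB} gives $-\bar{\mu}V'\ge\varepsilon\ell^{1/2}(c\omega^{2}-C\ell^{2})$ on $\mathcal{K}$. We have $|V^{(n)}|\le C\omega^{2}\ell^{1-n}$ for $1\le n\le4$. For $n=0,1,2$, we also have $|\Gamma^{(n)}|\le C\varepsilon\ell^{1/2-n}$ and $|\beta^{(n)}|\le C\varepsilon^{2}\ell^{-n}$. Since $\varepsilon\le\ell^{3/2}$, these bounds imply
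\begin{equation}
|V_{1}^{(n)}|\le C\varepsilon\ell^{1/2-n}\omega^{2}\qquad(n=1,2).
\end{equation}
Moreover, $|\mu|\le C\varepsilon\ell^{-1/2}$, $b\le C\varepsilon^{2}/\ell$, and $\bar{b}\le C\varepsilon^{2}$. The integrand on the right of Eq.~\eqref{eq:lyap} is thus at most $C\varrho\,\varepsilon\ell^{1/2}\omega^{2}$. The constants in this paragraph do not depend on $\varrho$. Fixing $\varrho$ small, we absorb this term into the left-hand side and obtain
\begin{equation}
\delta^{2}=O(\ell^{2})=O(\varepsilon^{4/3}).\label{eq:deltaB}
\end{equation}

\subsection{Entropy production}

For any system of Sec.~\ref{sec:model}, $\av{\bm{\nu}\cdot\nabla\ln P}_{t}$ is the time derivative of the periodic function $\av{\ln P}_{t}$. Hence $\Sigma=\av{\bm{a}^{\top}\bm{B}^{-1}\bm{\nu}}$, and the Cauchy--Schwarz inequality gives $\Sigma\le\av{\|\bm{a}\|^{2}}$.

For our clock, the force on $\chi_{i}$ is $n_{i}+O(\varepsilon)$, and the force on $\phi$ is $1+\mu-\gamma h(\phi-\chi)-b'(\phi)$. Both are bounded uniformly in $\varepsilon$, so $\Sigma\le C\varepsilon^{-2}$. Since $\varepsilon$ can take any small value, Eq.~\eqref{eq:deltaB} proves the upper bound in Theorem~\ref{thm:error}(b).

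In case (a), $\phi-t$ and $\chi-t$ tend to zero in probability, so the force on $\phi$ tends to $1$. By bounded convergence,
\begin{equation}
\varepsilon^{2}\Sigma\le\int_{0}^{1}z^{-2}dt+\kappa^{2}\sum_{i}n_{i}^{2}+o(1).
\end{equation}
Together with Eq.~\eqref{eq:deltaA}, this yields
\begin{equation}
\limsup_{\Sigma\to\infty}\Sigma\,\delta_{*}(\Sigma)^{4}\le\frac{\left(\int_{0}^{1}z^{2}dt\right)^{2}\left(\int_{0}^{1}z^{-2}dt+\kappa^{2}\sum_{i}n_{i}^{2}\right)}{(1-\kappa)^{2}k^{2}}.
\end{equation}
By a suitable choice of $\bm{Z}_{0}$, $k$ can be made arbitrarily close to $\sqrt{1-p\kappa^{2}}\int_{0}^{1}z|\dot{\bm{u}}|dt$. We let $\kappa\to0$ and optimize over smooth $z$, which by mollification suffice in Eq.~\eqref{eq:G}. The right-hand side tends to $1/\mathcal{G}$. With Eq.~\eqref{eq:error}, this completes the proof of Theorem~\ref{thm:error}.

\end{document}
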